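# The horizon of a partition: sharp error bounds for discretized Euclidean MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous state Markov decision process can be approximated by partitioning its state space and letting an adversary choose the actual state within each region. For regions of diameter $\delta$ and an effective horizon $H$, the classical bound on the error in cost per step is of order $H\delta$. It says nothing beyond $H=1/\delta$, and an example of Jaeger and Larsen shows that the approximation can indeed fail as $H\to\infty$. We ask at which horizon this happens. For $\Lambda$-Lipschitz dynamics with possibly bounded noise, we prove that the factor $H$ can be replaced by $\exp\sqrt{2\ln\Lambda\,\ln H}$ times a power of $\ln H$. The bound covers all partitions and adversaries, and both discounted and average costs. For every $\Lambda>1$ it is optimal up to the power of $\ln H$, and the example of Jaeger and Larsen is extremal. Thus a partition stays accurate up to a horizon that is quasi-polynomial in $1/\delta$, and $H^{o(1)}$ regions suffice for any fixed accuracy.

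## 1 Introduction

Controller synthesis for a continuous stochastic system often begins with a partition of the state space. Jaeger and Larsen [6], continuing [5], describe the resulting loss of information by an *adversary* who picks a state inside the current region. The lowest and highest optimal costs over all adversaries enclose the optimal cost of the underlying Euclidean MDP (EMDP). They prove that this gap closes under refinement for discounted cost, and also for average cost if all transition distributions dominate a common nonzero measure.

Both objectives come with a horizon $H$: the reciprocal of the discount rate, or of the mass of the common measure. For Lipschitz models the usual estimate of the gap is $O(H\delta)$. In dimension $K$ it asks for about $H^K$ regions, which is prohibitive for a controller that is to run for a long time.

Some dependence on $H$ is unavoidable. Example 5 of [6] is a random walk with two absorbing intervals. On arbitrarily fine partitions an adversary can lead the walk out of one interval and into the other, and so change its long-run cost completely. However, the escape requires a long sequence of unlikely transitions, and takes far more than $1/\delta$ steps. This raises the question of the present paper: *up to which horizon can a partition of diameter $\delta$ be trusted, and can a similar system fail much sooner than this random walk?*

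We answer it with two main contributions:

- we bound the gap by $\delta\exp\sqrt{2\ln\Lambda\,\ln H}$ times a power of $\ln H$, where $\Lambda$ is the factor by which a transition can stretch distances, and we obtain the same guarantee for a strategy that is constant on regions;
- we show that the random walk of [6] attains this bound up to a power of $\ln H$, and that for a planar version of it the least number of boxes in an accurate partition is $\exp\Theta(\sqrt{\ln H})$.

For $\Lambda>1$, the worst-case horizon of a partition is therefore
$$\exp\Big((1+o(1))\frac{\ln^2(1/\delta)}{2\ln\Lambda}\Big).$$

### Related Work

Error bounds for discretized MDPs go back to [1]. For Lipschitz transition densities, Chow and Tsitsiklis [3] obtain a normalized error $O(H\delta)$, and in [2] they prove matching complexity lower bounds for that class. The simulation lemma, in its tight form [10], also becomes uninformative at $H\approx1/\delta$. We add a coupling condition that holds automatically for Lipschitz dynamics with additive noise, and show that it reduces $H$ to $H^{o(1)}$.

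Bounds in terms of the first Wasserstein distance [7, 12, 13] rely on contraction, or pay for the rate of discounting or mixing. For average cost, Kara and Yüksel [7] obtain an error $O(\delta)$ when the kernel is a Wasserstein contraction. For expanding kernels they obtain a Hölder bound whose exponent is $O(1/H)$. Our assumptions are stronger than Wasserstein continuity, but allow any expansion. The recent convergence results of Gracia and Lahijanian [4] concern fixed finite horizons. Perturbation bounds that do not depend on the horizon are known when every transition probability has a small *relative* error [15]. They do not apply here, because an adversary can turn a zero probability into a positive one.

Slow escape under bounded noise is known for random dynamical systems. Zmarrou and Homburg [16] prove superpolynomial escape times near bifurcations. Lamb, Olicón-Méndez and Rasmussen [9] find tails of the form $\exp(-c\ln^2(1/x))$ for one-dimensional stationary densities. Our lower bound uses the same mechanism. The main new result is the upper bound, which holds in every dimension, under control, and without assumptions on invariant sets. Its proof draws on the link between couplings and gradient estimates [8], and on the standard perturbation identity for Markov chains [14].

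## 2 Lipschitz EMDPs

We use the model of [6]. An EMDP $\mathcal M=(\mathcal S,Act,T,\mathcal C)$ has a compact state space $\mathcal S\subset\mathbb R^K$, a finite action set $Act$, a transition kernel $T$, and a measurable cost $\mathcal C(s,a)$, which we scale to lie in $[0,1]$. A strategy is a measurable map $\sigma:\mathcal S\to Act$. We write $d_{tv}$ for total variation distance. Appendix A collects the standard facts that we need.

**Definition 1 (Lipschitz EMDP).** *Let $L>0$ and $\Lambda\ge1$. An EMDP is $(L,\Lambda)$-Lipschitz if for all $s,s'\in\mathcal S$ and $a\in Act$:*

- **(L1)** *both $|\mathcal C(s,a)-\mathcal C(s',a)|$ and $d_{tv}(T(s,a,\cdot),T(s',a,\cdot))$ are at most $L\|s-s'\|$;*
- **(L2)** *there is a coupling of $X\sim T(s,a,\cdot)$ and $X'\sim T(s',a,\cdot)$ with $\|X-X'\|\le\Lambda\|s-s'\|$ almost surely.*

*Its covering number $n$ is the least number of distributions on $\mathcal S$ such that every $T(s,a,\cdot)$ is within total variation distance $1/4$ of one of them.*

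A $1/(4L)$-net of $\mathcal S$ shows that $n\le|Act|\,(1+8L\operatorname{diam}\mathcal S)^K$.

*Example 1.* Let $\mathcal S$ be convex, and let the successor of $s$ under $a$ be the point of $\mathcal S$ nearest to $f(s,a)+W$. Suppose that $f(\cdot,a)$ is $\Lambda$-Lipschitz, that the costs are $L$-Lipschitz, and that the noise $W$ has a density $\varphi$ with
$$\int|\varphi(x+h)-\varphi(x)|\,dx\le2L\|h\|\qquad(h\in\mathbb R^K).$$
Every density of bounded variation satisfies this for some $L$, including Gaussian densities and uniform densities on boxes or balls. Then (L1) holds, and using the same $W$ at both states gives (L2). The moving agent of [6, Example 1] has this form with $\Lambda=1$.

*Example 2.* Let $\Lambda>1$ and $b=\Lambda-1$, and write $\bar x=\max\{0,\min\{1,x\}\}$. The EMDP $\mathcal M_\Lambda$ has state space $[-b,\Lambda]$ and a single action. Its cost is $\mathcal C(x)=\bar x$, and $T(x,\cdot)$ is uniform on $[\Lambda\bar x-b,\Lambda\bar x]$. It is $(\Lambda/b,\Lambda)$-Lipschitz. The intervals $[-b,0]$ and $[1,\Lambda]$ are absorbing, with costs 0 and 1. For $\Lambda=3/2$ this is exactly Example 5 of [6].

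We treat two objectives together, measuring both as cost per step.

**Definition 2 (Horizon).** *Let $H>1$. An objective with horizon $H$ is one of the following.*

- **Discounted cost:** *$J_\sigma(s)=(1-\lambda)\,\mathbb E_{s,\sigma}\big[\sum_{i\ge0}\lambda^i\mathcal C(s_i,a_i)\big]$, where $\lambda=1-1/H$.*
- **Average cost:** *there is a measure $\xi$ of mass $1/H$ with $T(s,a,\cdot)\ge\xi$ for all $s,a$, and $J_\sigma(s)$ is the expected long-run average cost.*

*In both cases $J(s)=\min_\sigma J_\sigma(s)$.*

In the second case $\mathcal M$ is *small* in the terminology of [6], and the two versions of average cost considered there coincide.

## 3 Approximations over Long Horizons

Let $\mathcal A$ be a finite partition of $\mathcal S$ into measurable regions. We write $[s]$ for the region containing $s$, and $\delta(\mathcal A)$ for the largest diameter of a region.

**Definition 3 (Adversary, Gap).** *An adversary $\alpha$ specifies a distribution $\alpha(\nu,a)$ on $\nu$ for each $\nu\in\mathcal A$ and $a\in Act$. The induced finite MDP $\mathcal M^{\mathcal A}_\alpha$ has transition probabilities and costs*
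$$\int_\nu T(s,a,\nu')\,d\alpha(\nu,a)(s)\qquad\text{and}\qquad\int_\nu\mathcal C(s,a)\,d\alpha(\nu,a)(s).$$
*Let $J_\alpha(s)$ be its optimal cost at $[s]$. The gap of $\mathcal A$ is*
$$\operatorname{gap}(\mathcal A)=\max_{s}\Big(\sup_\alpha J_\alpha(s)-\inf_\alpha J_\alpha(s)\Big).$$

The true cost $J$ lies between the infimum and the supremum ([6, Theorem 3]; see also Appendix A). Hence $|J_\alpha-J|\le\operatorname{gap}(\mathcal A)$ for every adversary. Put
$$\Phi_\Lambda(H)=\exp\sqrt{2\ln\Lambda\,\ln H}.$$

**Theorem 1.** *Let $\mathcal M$ be $(L,\Lambda)$-Lipschitz with covering number $n$. For either objective with horizon $H$, and every partition $\mathcal A$,*
$$\operatorname{gap}(\mathcal A)\le700\,nL\Lambda\,(1+\ln H)^4\,\Phi_\Lambda(H)\,\delta(\mathcal A).\tag{1}$$

All theorems are proved in Appendix B. For a fixed model, (1) shows that a grid with $(H^{o(1)}/\epsilon)^K$ regions has gap at most $\epsilon$, where the classical estimate requires order $(H/\epsilon)^K$. When $\Lambda=1$ the dependence on $H$ is polylogarithmic.

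The proof follows a displacement introduced by the adversary. By (L1), we can pay for it at once, in proportion to the typical one-step change of the value function. These changes add up to only $O(n\ln H)$ over $H$ steps. On the rare event that the value changes much more than usual, we instead use (L2) to pass the displacement on to the next step, enlarged by $\Lambda$. We arrange that $k$ such postponements have probability about $\Lambda^{-k^2/2}$. This is $1/H$ when the enlargement $\Lambda^k$ equals $\Phi_\Lambda(H)$.

The next theorem shows that the factor $\Phi_\Lambda$ is necessary.

**Theorem 2.** *For every $\Lambda>1$ there is $c_\Lambda>0$ such that the following holds for discounted cost and all sufficiently large $H$. Let*
$$d=c_\Lambda\sqrt{\ln H}\,/\,\Phi_\Lambda(H).\tag{2}$$
*Every partition of $\mathcal M_\Lambda$ with a region containing $[-d,d]$ has gap at least $1/2$. In particular, there is a partition into intervals with*
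$$\operatorname{gap}(\mathcal A)\ge\frac{\Phi_\Lambda(H)}{4c_\Lambda\sqrt{\ln H}}\,\delta(\mathcal A).$$
*The same holds for average cost if $\mathcal M_\Lambda$ is restarted at 0 with probability $1/H$ in each step.*

*Example 3.* (Example 2 continued). Take $\Lambda=3/2$, and divide $[-1/2,3/2]$ into $N$ equal intervals, where $N$ is not divisible by 4. The region of 0 contains $[-1/(3N),1/(3N)]$. Fix $\kappa>0$ and consider discounted cost with
$$\ln H=\kappa\,\frac{\ln^2N}{2\ln(3/2)},\qquad\text{so that}\qquad\Phi_\Lambda(H)=N^{\sqrt\kappa}.$$
If $\kappa<1$, the gap tends to 0 as $N\to\infty$, by Theorem 1. If $\kappa>1$, it is at least $1/2$ for all large $N$, by Theorem 2. The failure discovered in [6] thus has a sharp threshold, and no fixed Lipschitz EMDP with the same $\Lambda$ fails at a smaller $\kappa$.

In one dimension this failure can be avoided by placing region boundaries at 0 and 1. In two dimensions, no placement of axis-parallel boxes avoids it. Let $\mathcal M'_\Lambda$ have state space $[-\Lambda,\Lambda+1]^2$ and a single action, and put $u(s)=(s_1+s_2)/2$. The cost at $s$ is $\bar u=\overline{u(s)}$. The successor is $(U+Z,U-Z)$, where $U$ and $Z$ are independent and uniform on $[\Lambda\bar u-b,\Lambda\bar u]$ and $[0,1]$. This runs $\mathcal M_\Lambda$ along the diagonal, and is again $(\Lambda/b,\Lambda)$-Lipschitz.

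**Theorem 3.** *Let $\Lambda>1$. Let $N(H)$ be the least number of axis-parallel boxes in a partition of $\mathcal M'_\Lambda$ whose gap for discounted cost is below $1/2$. There is a constant $c'_\Lambda$ such that, for all large $H$,*
$$\frac{\Phi_\Lambda(H)}{4c_\Lambda\sqrt{\ln H}}\le N(H)\le c'_\Lambda(\ln H)^8\,\Phi_\Lambda(H)^2.$$
*In particular, $N(H)=\exp\Theta(\sqrt{\ln H})$.*

Neither of the two conditions on $T$ improves the classical rate on its own.

*Example 4.* Both models below have a single action and discounted cost.

Let $\mathcal S=[0,1]\cup\{2\}$, with cost 0 on $[0,1]$ and cost 1 at the absorbing state 2. From $x\in[0,1]$ move to 2 with probability $x$, and to 0 otherwise. Then (L1) holds with $L=1$, and $J(0)=0$. If $[0,\delta]$ is a region, the adversary that picks $\delta$ obtains
$$J_\alpha(0)=\frac{(H-1)\delta}{1+(H-1)\delta}.$$

Next let $\mathcal S=[0,1]$ and $\mathcal C(x)=x$, with the deterministic transition $x\mapsto\min\{1,x+\gamma\}$, where $0<\gamma\le\delta$. Then (L2) holds with $\Lambda=1$, and $J(0)\le\gamma H$. Use the regions $[0,\delta],(\delta,2\delta],\dots$, and let the adversary pick right endpoints. The induced run advances one region per step, however small $\gamma$ is. So $J_\alpha(0)$ is of order $\min\{1,H\delta\}$, while $J(0)\to0$ as $\gamma\to0$.

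## 4 Strategies from $\mathcal M^{\mathcal A}_\alpha$

Theorem 1 applies to the limiting cost values of Q-learning in $\mathcal M^{\mathcal A}_\alpha$, whichever adversary is used for sampling. For strategies the choice of adversary matters.

Let $\sigma^+$ be the *pessimistic strategy*. It is obtained by value iteration on $\mathcal A$, with each action evaluated at the worst state of the region. Appendix A shows that $J_{\sigma^+}\le\sup_\alpha J_\alpha$, which gives the following.

**Corollary 1.** *Under the assumptions of Theorem 1, $J_{\sigma^+}(s)-J(s)$ is at most the right side of (1) for all $s\in\mathcal S$.*

The corresponding statement is false for the *mean adversary* of [6], which is uniform on each region. Its optimal strategies can fail at a polynomial horizon, where its cost values are still accurate.

*Example 5.* The state space has three layers,
$$[-\tfrac12,\tfrac32]\times\{0\},\qquad[\tfrac12,1]\times\{1\},\qquad[\tfrac14,\tfrac12]\times\{2\},$$
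and the actions are *wait* and *go*. Layer 0 is $\mathcal M_{3/2}$ under both actions. The other layers have cost 1 and the following transitions.

- From $(x,2)$, both actions lead to layer 1, uniformly on $[x+\frac5{12},x+\frac12]$.
- From $(x,1)$, *wait* leads to $s^*=(\frac13,2)$.
- From $(x,1)$, *go* leads to layer 0, uniformly on $[x-1,x+\frac12]$.

Since the layers are separated, this EMDP is Lipschitz. Partition each layer into dyadic intervals $[j\delta,(j+1)\delta)$, closing the last one, where $\delta=2^{-m}\le1/16$. Use the mean adversary and discounted cost with $H=5/\delta^2$.

On layer 0 the induced optimal cost $v$ is 0 to the left of 0, and 1 to the right of 1. So the cost of taking *go* at $(x,1)$ and continuing with $v$ is
$$\frac1H+\frac{2\lambda}3\Big(\int_0^1v(y,0)\,dy+x-\frac12\Big).$$
Let $Q^*$ be its average over $\nu^*=[\frac34-\delta,\frac34)\times\{1\}$. In every region to the right of $\nu^*$, *go* costs at least $Q^*+2\lambda\delta/3$.

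The region of $s^*$ extends a distance $\beta\in\{\delta/3,2\delta/3\}$ to the left of $1/3$. It therefore leads to $\nu^*$ with probability $\delta^{-1}\int_0^\beta12y\,dy\ge2\delta/3$. Waiting for $\nu^*$ takes at most $3/\delta$ steps in expectation, so *wait* costs at most $Q^*+3/(H\delta)=Q^*+3\delta/5$. As $\lambda>9/10$, every optimal strategy $\sigma$ of the induced MDP waits in all regions to the right of $\nu^*$.

In the EMDP, however, $s^*$ always leads to $[\frac34,\frac56]\times\{1\}$. Thus $\sigma$ waits forever, and $J_\sigma(s^*)=1$. Taking *go* at once reaches the zero-cost interval with probability at least $1/9$, so $J(s^*)\le8/9+2/H$. The loss stays bounded away from 0 as $\delta\to0$, although the gap tends to 0 by Theorem 1.

## 5 Conclusion

We have determined how the worst-case error of a partition grows with the horizon for Lipschitz EMDPs with $\Lambda>1$. The factor is $\exp\sqrt{2\ln\Lambda\,\ln H}$, up to a power of $\ln H$. The guarantee holds for the cost values of all adversaries and for the pessimistic strategy, but not for the strategies of all adversaries.

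The exact logarithmic factor remains open, and we do not claim that (1) is sharp for $\Lambda=1$. The improvement concerns the dependence on $H$. The covering number $n$ can be exponential in the dimension, so the classical bound may be better at short horizons.

## A Mathematical Background

We use $d_{tv}(P,P')=\sup_B|P(B)-P'(B)|$, so that
$$\Big|\int f\,dP-\int f\,dP'\Big|\le(\sup f-\inf f)\,d_{tv}(P,P').$$
Functions on $\mathcal A$ are identified with functions on $\mathcal S$ that are constant on regions.

Write $\eta=1/H$. Put $T^\circ=\lambda T$ for discounted cost, and $T^\circ=T-\xi$ for average cost. In both cases $T^\circ$ is a nonnegative kernel of mass $1-\eta$. Define
$$Q_w(s,a)=\eta\,\mathcal C(s,a)+\int w(x)\,T^\circ(s,a,dx).$$
Each of the following is the fixed point equation of a monotone $(1-\eta)$-contraction in the supremum norm. Each has a unique bounded solution, with values in $[0,1]$:
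$$V_\sigma(s)=Q_{V_\sigma}(s,\sigma(s)),\qquad V(s)=\min_aQ_V(s,a),$$
$$v_\alpha(\nu)=\min_a\int Q_{v_\alpha}(s,a)\,d\alpha(\nu,a)(s),$$
$$v^-(\nu)=\min_a\inf_{s\in\nu}Q_{v^-}(s,a),\qquad v^+(\nu)=\min_a\sup_{s\in\nu}Q_{v^+}(s,a).$$
We have $V=\min_\sigma V_\sigma$. The pessimistic strategy $\sigma^+$ selects a minimizer in the equation for $v^+$.

For discounted cost, $J_\sigma,J,J_\alpha$ equal $V_\sigma,V,v_\alpha$ [11]. For average cost they are the constants $H\int V_\sigma\,d\xi$, $H\int V\,d\xi$ and $H\int v_\alpha\,d\xi$. Indeed, with $\rho=H\int V_\sigma\,d\xi$, the first equation reads
$$\rho+HV_\sigma(s)=\mathcal C(s,\sigma(s))+\int HV_\sigma(x)\,T(s,\sigma(s),dx).$$
The sum of the first $N$ costs thus differs from $N\rho$ by a bounded term and a martingale with bounded increments. So the average cost is $\rho$, both almost surely and in expectation. The same argument applies in $\mathcal M^{\mathcal A}_\alpha$.

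Monotonicity gives $v^-\le V\le V_{\sigma^+}\le v^+$ and $v^-\le v_\alpha\le v^+$. Suppose that $\alpha$ picks, for each $(\nu,a)$, a point where the supremum in the equation for $v^+$ is attained within $\epsilon$. Then contraction gives $\|v_\alpha-v^+\|_\infty\le H\epsilon$. The same holds for $v^-$. Hence $v^+$ and $v^-$ represent $\sup_\alpha J_\alpha$ and $\inf_\alpha J_\alpha$, and
$$\inf_\alpha J_\alpha\le J\le J_{\sigma^+}\le\sup_\alpha J_\alpha.$$

Finally, discounted cost at a state $s_0$ is a special case of average cost. Let $\xi$ be a pointmass of size $\eta$ at $s_0$, and replace $T$ by the *restarted* kernel $\lambda T+\xi$. This leaves $T^\circ$ unchanged, so the average cost under $\alpha$ is $v_\alpha(s_0)$. Restarting preserves (L1) and does not increase $n$. It also preserves (L2), since two coupled successors can be restarted simultaneously.

## B Proofs

**Proof of Theorem 1:** By restarting at each $s_0$ in turn, it suffices to treat average cost. Write $\delta=\delta(\mathcal A)$ and $\ell=1+\ln H$. We may assume $\delta>0$.

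Let $k\ge0$ be the least integer such that
$$e^{-(k+1)}\Lambda^{-k(k+1)/2}\le\eta.\tag{3}$$
Then $k+1\le\ell$. If $k\ge1$, minimality gives $(k-1)^2\ln\Lambda\le2\ln H$. In all cases, therefore, $\Lambda^k\le\Lambda\Phi_\Lambda(H)$. Define
$$r_i=(2i+1)\Lambda^i\delta,\qquad\omega=2eLr_k\le11\,\ell L\Lambda\,\Phi_\Lambda(H)\,\delta.$$
We will show that
$$\operatorname{gap}(\mathcal A)\le63\,n\ell^3\omega,\tag{4}$$
which implies (1). Since the gap is at most 1, we may assume $\omega\le1$.

We first study a single, arbitrary adversary $\alpha$. Write $v=v_\alpha$ and $\rho=J_\alpha\in[0,1]$, and let
$$q(s,a)=Q_v(s,a)=\eta(\mathcal C(s,a)-\rho)+\int v(x)\,T(s,a,dx).$$
By (L1), $q(\cdot,a)$ is $2L$-Lipschitz. Let $\sigma$ select a minimizer in the equation for $v$, so that
$$v(\nu)=\int q(s,\sigma(\nu))\,d\alpha(\nu,\sigma(\nu))(s).\tag{5}$$
Let $P$ be the transition matrix of $\sigma$ in $\mathcal M^{\mathcal A}_\alpha$. Viewing $\xi$ as a row vector on $\mathcal A$, its unique stationary distribution is $\mu=\xi\sum_{j\ge0}(P-\mathbf 1\xi)^j$, which depends continuously on $P$. We write $\mu(f)$ for the mean of $f$ under $\mu$. From (5),
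$$|Pv-v|\le\eta.\tag{6}$$
Define the mean one-step change of the value by
$$D(\nu)=\sum_{\nu'}P(\nu,\nu')\,|v(\nu')-v(\nu)|.$$

*Step 1: the value changes little along a run.* We show that
$$\mu(D)\le20\,n\ell\eta.\tag{7}$$

Let $\tau_1,\dots,\tau_n$ be distributions as in the definition of $n$, and let $m_j\in[0,1]$ be a median of $v$ under $\tau_j$. Choose convex functions $\psi_j$ with
$$\psi_j'(m_j)=0,\qquad\psi_j''(z)=\frac1{|z-m_j|+\eta}.$$
On $[0,1]$ we have $|\psi_j'|\le\ln(1+H)\le\ell$. Put
$$B_j(z',z)=\psi_j(z')-\psi_j(z)-\psi_j'(z)(z'-z)\ge0.$$
Write $\Delta=|z'-z|$ and $h=|z-m_j|$. Between $z$ and $z'$ we have $\psi_j''\ge1/(h+\eta+\Delta)$. Hence
$$2B_j(z',z)\ge\frac{\Delta^2}{h+\eta+\Delta}\ge\Delta-h-\eta.\tag{8}$$
If $m_j$ lies weakly between $z$ and $z'$, then $\Delta\ge h$. The middle term of (8) increases with $\Delta$, so in this case
$$2B_j(z',z)\ge\frac{h^2}{2h+\eta}\ge\frac{2h-\eta}4.\tag{9}$$

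Now fix $s,a$ and $z\in[0,1]$, and let $X\sim T(s,a,\cdot)$. Choose $j$ with $d_{tv}(T(s,a,\cdot),\tau_j)\le1/4$. Each of the events $v(X)\le m_j$ and $v(X)\ge m_j$ has probability at least $1/4$. So (9) applies to $z'=v(X)$ with probability at least $1/4$, which gives $h\le16\,\mathbb E[B_j(v(X),z)]+\eta/2$. Together with (8), this yields
$$\mathbb E|v(X)-z|\le18\sum_{j=1}^n\mathbb E[B_j(v(X),z)]+2\eta.$$
Take $z=v(\nu)$ and $a=\sigma(\nu)$, and average over $s\sim\alpha(\nu,a)$ and $\nu\sim\mu$. The left side becomes $\mu(D)$. By stationarity, the terms $\psi_j(z')$ and $\psi_j(z)$ cancel in the average of $B_j$. What remains is $-\mu\big(\psi_j'(v)\,(Pv-v)\big)$, which is at most $\ell\eta$ by (6). This proves (7).

*Step 2: the cost of a displacement.* Define
$$g_i(\nu)=\sup\big\{q(y,\sigma(\nu))-v(\nu)\ :\ y\in\mathcal S,\ \|y-s\|\le r_i\text{ for all }s\in\nu\big\}.$$
Every $y\in\nu$ is admissible here, so (5) gives $0\le g_i\le2Lr_i$. We show that
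$$\mu(g_0)\le63\,n\ell^2\omega\eta.\tag{10}$$

First observe that
$$\|x-y\|\le\Lambda r_i\quad\Longrightarrow\quad v(y)-v(x)\le g_{i+1}([x]).\tag{11}$$
Indeed, the action $\sigma([x])$ is available at $[y]$, so $v(y)$ is at most an average of $q(\cdot,\sigma([x]))$ over $[y]$. Moreover, every point of $[y]$ is within $\Lambda r_i+2\delta\le r_{i+1}$ of every point of $[x]$.

For $0\le i\le k$ put $p_i=Lr_i/\omega$. Since $\omega\le1$,
$$Lr_i\le p_i\le\frac{\Lambda^{i-k}}{2e}.\tag{12}$$
We claim that, for $i<k$, any function $F\ge0$ on $\mathcal A$ and any constant $c\ge0$,
$$g_{i+1}\le F+c\quad\Longrightarrow\quad g_i\le3\omega(D+\eta)+PF+2p_ic.\tag{13}$$

To prove this, fix $\nu$, let $a=\sigma(\nu)$, and let $y$ be admissible for $g_i(\nu)$. Put $R=(D(\nu)+\eta)/p_i$. Split the function $w=v-v(\nu)$ as
$$w=w_1+w_2,\qquad w_1=\max\{-R,\min\{R,w\}\}.$$
For $s\in\nu$, use (L2) to couple $X\sim T(s,a,\cdot)$ and $Y\sim T(y,a,\cdot)$ with $\|X-Y\|\le\Lambda r_i$. Applying (L1) to the cost and to $w_1$ gives
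$$q(y,a)-q(s,a)\le\eta Lr_i+2RLr_i+\mathbb E[w_2(Y)-w_2(X)].$$
The first two terms add up to at most $3\omega(D(\nu)+\eta)$.

The function $w_2$ is a nondecreasing 1-Lipschitz function of $w$ that vanishes when $|w|\le R$. Therefore $w_2(Y)-w_2(X)$ can be positive only on the event
$$G=\{w(Y)>R\}\cup\{w(X)<-R\}.$$
On $G$ it is at most $g_{i+1}([X])\le F(X)+c$, by (11). By (L1), $G$ has probability at most $T(s,a,\{|w|>R\})+Lr_i$. As $F\ge0$, we obtain
$$q(y,a)-q(s,a)\le3\omega(D(\nu)+\eta)+\int F(x)\,T(s,a,dx)+c\,\big(T(s,a,\{|w|>R\})+Lr_i\big).$$
This inequality no longer involves the coupling, and we integrate it over $s\sim\alpha(\nu,a)$. By (5), the left side becomes $q(y,a)-v(\nu)$. By Markov's inequality, the integral of $T(s,a,\{|w|>R\})$ is at most $D(\nu)/R\le p_i$. With $Lr_i\le p_i$, this proves (13).

Start from $g_k\le2Lr_k=2p_k\omega$, and apply (13) for $i=k-1,\dots,0$. The result is
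$$g_0\le3\omega\sum_{j=0}^{k-1}P^j(D+\eta)+\omega\prod_{i=0}^k(2p_i).$$
The product is at most $\eta$, by (12) and (3). Stationarity and (7) now give $\mu(g_0)\le63\,kn\ell\omega\eta+\omega\eta$. Since $k+1\le\ell$, this proves (10).

*Step 3: interpolation between adversaries.* Let $\alpha_0,\alpha_1$ be any two adversaries. Put $\alpha_\theta=(1-\theta)\alpha_0+\theta\alpha_1$ and $\rho(\theta)=J_{\alpha_\theta}$ for $\theta\in[0,1]$. Fix $\theta$, and let $v,q,\sigma,\mu,g_0$ belong to $\alpha_\theta$. For another value $\theta'$, let $\mu'$ be the stationary distribution of the same strategy $\sigma$ under $\alpha_{\theta'}$, and put
$$E(\nu)=\int q(s,\sigma(\nu))\,d\alpha_{\theta'}(\nu,\sigma(\nu))(s)-v(\nu).$$
In $\mu'(E)$ the terms containing $v$ cancel by stationarity. So $H\mu'(E)$ is the average cost of $\sigma$ under $\alpha_{\theta'}$, minus $\rho(\theta)$. In particular,
$$\rho(\theta')-\rho(\theta)\le H\mu'(E).\tag{14}$$

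We bound $E$ in two ways. Since $\alpha_{\theta'}-\alpha_\theta=(\theta'-\theta)(\alpha_1-\alpha_0)$, equation (5) gives $|E|\le2L\delta|\theta'-\theta|$. Using (14) also with $\theta$ and $\theta'$ exchanged, we see that $\rho(\cdot)$ is $2HL\delta$-Lipschitz. This is the classical bound.

For $\theta<\theta'$ we can also write
$$\alpha_{\theta'}-\alpha_\theta=\frac{\theta'-\theta}{1-\theta}(\alpha_1-\alpha_\theta),\qquad\text{so that}\qquad E\le\frac{\theta'-\theta}{1-\theta}\,g_0.$$
As $\theta'\downarrow\theta$ we have $\mu'\to\mu$. Thus (14) and (10) give
$$\rho'(\theta)\le\frac{63\,n\ell^2\omega}{1-\theta}$$
wherever the derivative exists. Integrate this over $[0,1-\eta]$, and use the Lipschitz bound on $[1-\eta,1]$. Since $2L\delta\le\omega$,
$$\rho(1)-\rho(0)\le63\,n\ell^2\omega\ln H+2L\delta\le63\,n\ell^3\omega.$$
The adversaries $\alpha_0,\alpha_1$ were arbitrary, so (4) follows. □

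The two lower bounds follow from one lemma. In $\mathcal M_\Lambda$ put $u(x)=x$. Then in both $\mathcal M_\Lambda$ and $\mathcal M'_\Lambda$ the next value of $u$ is uniform on $[\Lambda\bar u-b,\Lambda\bar u]$.

**Lemma 1.** *For every $\Lambda>1$ there is $c_\Lambda>0$ such that the following holds in both models, for discounted cost, all large $H$, and $d$ as in (2). Suppose that a region $\nu^*$ contains a state with $u\ge d$, and that $T(s,\nu^*)\ge d^2/b$ whenever $u(s)\le0$. Then $v^+\ge1/2$ everywhere, and the gap is at least $1/2$.*

**Proof:** For an integer $k\ge1$ put
$$p=\Lambda^{-k(k-1)/2}(bk)^{-k},\qquad p'=\Lambda^{-2k}/b.$$
There is a constant $A\ge0$, depending only on $\Lambda$, such that for all $k\ge1$
$$\ln\frac{4(k+2)}{pp'}\le\frac{k^2}2\ln\Lambda+k(\ln k+A)\le\frac{(k\ln\Lambda+\ln k+A)^2}{2\ln\Lambda}.$$
Choose the largest $k$ with $k\ln\Lambda+\ln k+A\le\sqrt{2\ln\Lambda\,\ln H}$. Then
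$$H\ge\frac{4(k+2)}{pp'}.\tag{15}$$
Also $k\to\infty$ as $H\to\infty$, and $k=O(\sqrt{\ln H})$. Maximality gives $\Lambda^{-k}\le\Lambda e^A(k+1)/\Phi_\Lambda(H)$. We can therefore fix $c_\Lambda$ so that $e\Lambda^{-k}\le d$. Let $H$ be so large that $bk\ge1$, $\Lambda e^{-1/k}>1$ and $d\le b/(2\Lambda)$.

Let $m=\min v^+$ and $z=v^+-m\ge0$. We have $v^+(s)\ge\lambda\int v^+(x)\,T(s,dx)$ and $v^+\le1$, so
$$z(s)\ge\int z(x)\,T(s,dx)-\eta.\tag{16}$$
On $\{u\ge1\}$ we have $v^+\ge V=1$, and so $z=1-m$.

Define levels $d_j=(\Lambda e^{-1/k})^{-j}$, so that $d_0=1$ and $d_k=e\Lambda^{-k}\le d$. For $1\le j\le k$ we have $\Lambda d_j\ge(1+1/k)d_{j-1}$. Hence a state with $u\ge d_j$ moves to $\{u\ge d_{j-1}\}$ with probability at least
$$\frac{d_{j-1}}{bk}\ge\frac{\Lambda^{-(j-1)}}{bk}.$$
Applying (16) $k$ times gives
$$z\ge p(1-m)-k\eta\qquad\text{on }\{u\ge d_k\}.$$
Since $z$ is constant on regions, this bound holds on all of $\nu^*$. As $d^2/b\ge p'$, another application of (16) gives
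$$z\ge pp'(1-m)-(k+1)\eta\qquad\text{on }\{u\le0\}.$$
Finally, a state with $0<u<d_k$ moves to $\{u\le0\}$ with probability $1-\Lambda u/b\ge1/2$. In all three cases, therefore,
$$z\ge\tfrac12pp'(1-m)-(k+2)\eta.$$
The minimum of $z$ is 0, so (15) yields $1-m\le1/2$. On $\{u\le0\}$ we have $v^-\le V=0$, and hence the gap is at least $1/2$. □

**Proof of Theorem 2:** A region containing $[-d,d]$ is entered from every $x\le0$ with probability at least $d/b\ge d^2/b$. So Lemma 1 applies. There is a partition into intervals that has $[-d,d]$ as a region and satisfies $\delta(\mathcal A)=2d$, which gives the displayed inequality. The statement for average cost follows by restarting at 0, as in Appendix A, because $v^+(0)\ge1/2$ and $v^-(0)=0$. □

**Proof of Theorem 3:** The upper bound follows by applying Theorem 1 to a uniform grid.

For the lower bound, consider a partition into fewer than $1/(4d)$ boxes. Each box meets the segment $\{(z,-z):0\le z\le1\}$ in an interval of values of $z$, and one of these intervals has length greater than $4d$. So some box $\nu^*$ contains $(z,-z)$ for all $z$ in an interval $[z_0-2d,z_0+2d]\subseteq[0,1]$. Being a product of intervals, $\nu^*$ contains the square with center $(z_0,-z_0)$ and side $4d$.

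In particular, $\nu^*$ contains $(U+Z,U-Z)$ whenever $|U|\le d$ and $|Z-z_0|\le d$. It thus contains a state with $u=d$, and it is entered from every state with $u\le0$ with probability at least $2d^2/b$. By Lemma 1 the gap is at least $1/2$. Hence $N(H)\ge1/(4d)$. □
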